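# A Direct Proof of Lossless Convexification for Minimum-Landing-Error Powered-Descent Guidance

Claude

*Autonomous unpublished manuscript*

A planetary lander that cannot reach its target should touch down as near to it as possible. Blackmore, Açıkmeşe, and Scharf showed that this nonconvex problem is solved by two relaxed problems taken in sequence, provided that the resulting trajectory touches the glide-slope cone at most once between its endpoints. Their proof uses the maximum principle with state constraints. This paper gives a short proof that uses no costates or multipliers. An explicit rescaling of any descent produces a nearby descent that lands at the same point with more mass, and any slack in the relaxed thrust constraint lets the lander transfer onto it. The restriction on contacts is not needed, so the theorem also holds for trajectories that slide along the cone. The model is that of the original theorem: a variable-mass point lander in uniform vertical gravity, in continuous time, with free time of flight, positive lower and upper bounds on thrust magnitude, a fuel limit, and a glide-slope cone.

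## Nomenclature

| | | |
|---|---|---|
| $D$ | = | least achievable landing error |
| $d$ | = | maximum thrust minus weight at touchdown |
| $\mathbf e_1$ | = | upward unit vector |
| $F(t)$ | = | fuel still to be burned, $m(t)-m_f$ |
| $\mathbf g$ | = | gravitational acceleration |
| $K$ | = | glide-slope cone with vertex at the origin |
| $m(t),\ m_f$ | = | mass, mass at touchdown |
| $\mathbf r(t),\ \mathbf s$ | = | position, landing point |
| $\mathbf T(t)$ | = | thrust |
| $t_f$ | = | time of flight |
| $\mathbf X$ | = | allowed positions, $\mathbf s+K$ |
| $\alpha$ | = | fuel flow per unit thrust |
| $\Gamma(t)$ | = | relaxation variable bounding the thrust magnitude |
| $\gamma$ | = | glide-slope angle |
| $\varepsilon,\ \theta,\ \lambda$ | = | scaling parameters |
| $\rho_1,\ \rho_2$ | = | least and greatest thrust magnitudes |

## I. Introduction

PRECISION landing on Mars requires the lander to plan its own powered descent, because its state at parachute release is not known in advance. Convex optimization suits this task, but a descent engine cannot be throttled to zero, so the set of available thrust vectors is not convex. Açıkmeşe and Ploen [1] dealt with this by charging fuel according to a new variable $\Gamma$ and requiring only that $\|\mathbf T\|\le\Gamma$. The relaxation is called *lossless* when its optimal solutions satisfy $\|\mathbf T\|=\Gamma$ and can therefore be flown.

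Blackmore, Açıkmeşe, and Scharf [2] treated the case in which the target may be out of reach. Their algorithm minimizes first the landing error and then the fuel, both over the relaxed constraints. Their main result, Theorem 1 of [2], says that the output solves the nonconvex problem with the least possible fuel, provided that it meets the boundary of the glide-slope cone at no more than one intermediate time. The proof shows that the velocity costate is nonzero almost everywhere. It needs the maximum principle, the jump condition at a state constraint, and separate arguments according to whether the costate vanishes at the contact and whether the contact is at the vertex. Trajectories that remain on the boundary for a time are left untreated there.

Later work has widened the class of problems while keeping the maximum principle as its main tool [3–6]. For general convex state constraints, the guarantee presented in the tutorial [6] requires the constraints to be active only at a discrete set of times. Harris and Açıkmeşe [5] allow active intervals for linear systems with linear state constraints, under a strong controllability condition, and Yang et al. [7] give general sufficient conditions for exactness that include several earlier ones. For the variable-mass lander with a glide-slope cone, Leparoux, Hérissé, and Jean [8] determine the structure of the optimal thrust, boundary arcs included, from a maximum principle with measure multipliers.

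This paper proves the theorem of [2], for the same continuous-time model with free time of flight, by constructing a cheaper descent from any descent that has slack. Shrinking a trajectory toward its landing point preserves the cone, wherever the trajectory touches it. Contacts therefore need no analysis, and the restriction on them can be dropped. No optimality conditions and no earlier convexification results are used. We also prove that the two minima in the algorithm are attained, which [2] takes for granted.

The relaxation is due to [1]. The algorithm, and the comparison of costs that ends the proof of Theorem 1 below, are due to [2]. Perturbing a control on the set where it is not extreme is the classical device behind the bang-bang principle [9], Lemma 3 is the usual controllability Gramian argument, and Lemma 6 is an existence argument of Filippov's type [10]. To our knowledge, the rescaling in Lemma 2, its use in Lemma 4, and the resulting removal of the contact hypothesis are new.

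Section II recalls the model, and Sec. III states the problems and the algorithm. Section IV contains the proof, apart from a compactness argument given in the Appendix, and Sec. V concludes.

## II. Review of the Powered-Descent Model

Throughout, $\alpha>0$, $0<\rho_1\le\rho_2$, $0<m_{\rm dry}\le m_{\rm wet}$, $0<\gamma<\pi/2$, and $\mathbf g=-\|\mathbf g\|\mathbf e_1$. The target is the origin. The glide-slope cone is

$$K=\Big\{\mathbf x\in\mathbb R^3:\ x_1\ge\tan\gamma\,\sqrt{x_2^2+x_3^2}\Big\}$$

We use four of its properties. It is closed, it is invariant under multiplication by positive numbers, it lies in the half-space $x_1\ge0$, and $\mathbf x+\eta\mathbf e_1\in\operatorname{int}K$ whenever $\mathbf x\in K$ and $\eta>0$.

A *descent* consists of a time $t_f\ge0$, measurable controls $\mathbf T,\Gamma$ on $[0,t_f]$, and absolutely continuous states $\mathbf r,\dot{\mathbf r},m$ such that, almost everywhere,

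$$\ddot{\mathbf r}=\mathbf g+\mathbf T/m,\qquad \dot m=-\alpha\Gamma \tag{1}$$

$$\|\mathbf T\|\le\Gamma,\qquad \rho_1\le\Gamma\le\rho_2 \tag{2}$$

and such that, with $\mathbf s=\mathbf r(t_f)$ and $m_f=m(t_f)$,

$$\mathbf e_1^T\mathbf s=0,\qquad \dot{\mathbf r}(t_f)=\mathbf 0,\qquad m_f\ge m_{\rm dry},\qquad \mathbf r(t)\in\mathbf X\triangleq\mathbf s+K\quad\forall\,t\in[0,t_f] \tag{3}$$

The case $t_f=0$ occurs only if the lander starts at rest on the ground. A descent may start from any state. It is *admissible* if it starts from the prescribed one:

$$\mathbf r(0)=\mathbf r_0,\qquad \dot{\mathbf r}(0)=\dot{\mathbf r}_0,\qquad m(0)=m_{\rm wet} \tag{4}$$

An admissible descent uses the fuel $\alpha\int_0^{t_f}\Gamma\,dt=m_{\rm wet}-m_f$.

A descent is *tight* if $\|\mathbf T\|=\Gamma$ almost everywhere. The tight descents are exactly those that obey the physical constraints $\dot m=-\alpha\|\mathbf T\|$ and $\rho_1\le\|\mathbf T\|\le\rho_2$.

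## III. Minimum-Landing-Error Problem Statement

The following are Problems 3, 4, and 5 of [2], in that order.

*Problem 1 (nonconvex landing error).* Minimize $\|\mathbf s\|^2$ over all tight admissible descents.

*Problem 2 (relaxed landing error).* Minimize $\|\mathbf s\|^2$ over all admissible descents.

*Problem 3 (relaxed fuel use within range $D$).* Minimize $\int_0^{t_f}\Gamma\,dt$ over all admissible descents with $\|\mathbf s\|\le D$.

**Algorithm 1 (prioritized guidance [2])**

1) If Problem 2 is infeasible, report `infeasible`. Otherwise solve it, and let $D$ be the landing error $\|\mathbf s\|$ of the solution.

2) Solve Problem 3 for this $D$, and return its time of flight and thrust profile.

## IV. Direct Proof of Lossless Convexification

### A. Description of the Construction

We must show that a descent that is not tight wastes fuel. The obstacle is that saving fuel early leaves a heavier lander later, and a heavier lander may be unable to follow the rest of the trajectory. We therefore work backward from touchdown and make three changes of decreasing size.

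1) Shorten time by a factor $1-\varepsilon$ and lengths by $(1-\varepsilon)^2$. The accelerations are unchanged, but less fuel remains to be burned at each point. The lander is lighter, so it has thrust in reserve everywhere except at touchdown.

2) Average the trajectory, with weight $\varepsilon^2$, with a hover at the landing point. This creates a reserve at touchdown too.

3) Use the reserve to carry an additional mass $\varepsilon^3$.

The new descent lands with more mass but starts from a slightly wrong state. Slack in the original descent is what allows the lander to join it.

### B. Analytic Results

The first lemma says that the lander is able to hover at touchdown.

*Lemma 1.* Every descent with $t_f>0$ has $d\triangleq\rho_2-m_f\|\mathbf g\|>0$.

*Proof:* Let $h=\mathbf e_1^T(\mathbf r-\mathbf s)$, and suppose that $d\le0$. Since $m(t)>m_f$ for $t<t_f$, we have $\ddot h\le\rho_2/m-\|\mathbf g\|<d/m_f\le0$ almost everywhere. As $h(t_f)=\dot h(t_f)=0$, integration by parts gives $h(0)=\int_0^{t_f}t\,\ddot h\,dt<0$. This contradicts $\mathbf r(0)\in\mathbf X$. □

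*Lemma 2.* Consider a descent with $t_f>0$. Put $\lambda=1-\varepsilon$ and $\theta=1-\varepsilon^2$, and for $t\in[0,t_f]$ define

$$\begin{aligned}
\mathbf r_\varepsilon(\lambda t)&=\mathbf s+\theta\lambda^2\big(\mathbf r(t)-\mathbf s\big)\\
\Gamma_\varepsilon(\lambda t)&=\theta\,\Gamma(t)+\varepsilon^2\rho_2\\
m_\varepsilon(\lambda t)&=m_f+\varepsilon^3+\alpha\lambda\int_t^{t_f}\Gamma_\varepsilon(\lambda\tau)\,d\tau
\end{aligned}\tag{5}$$

Let $\mathbf T_\varepsilon=m_\varepsilon(\ddot{\mathbf r}_\varepsilon-\mathbf g)$. For all sufficiently small $\varepsilon>0$, these functions form a descent on $[0,\lambda t_f]$ with landing point $\mathbf s$ and final mass $m_f+\varepsilon^3$.

*Proof:* Equation (1) holds by construction, and Eq. (3) holds because $K$ is a cone. Also $\Gamma_\varepsilon\in[\rho_1,\rho_2]$, since it is a convex combination of $\Gamma$ and $\rho_2$. It remains to show that $\|\mathbf T_\varepsilon\|\le\Gamma_\varepsilon$. Below, functions with subscript $\varepsilon$ are evaluated at $\lambda t$ and all others at $t$. Let $F=m-m_f=\alpha\int_t^{t_f}\Gamma\,d\tau\ge0$.

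For $\varepsilon\le\rho_1/(2\rho_2)$ we have $\lambda\Gamma_\varepsilon\le(1-\varepsilon)(1+\varepsilon/2)\Gamma\le(1-\varepsilon/2)\Gamma$, and so

$$m_\varepsilon\le m-\tfrac12\varepsilon F+\varepsilon^3 \tag{6}$$

Since $\ddot{\mathbf r}_\varepsilon=\theta\ddot{\mathbf r}$, the thrust acceleration is $\ddot{\mathbf r}_\varepsilon-\mathbf g=\theta\mathbf T/m-\varepsilon^2\mathbf g$. Its norm is at most $A\triangleq\theta\Gamma/m+\varepsilon^2\|\mathbf g\|$, and

$$mA=\Gamma_\varepsilon-\varepsilon^2d+\varepsilon^2F\|\mathbf g\| \tag{7}$$

Multiplying Eq. (6) by $A$ and substituting Eq. (7) gives

$$\|\mathbf T_\varepsilon\|\le m_\varepsilon A\le\Gamma_\varepsilon-\varepsilon F\big(\tfrac12A-\varepsilon\|\mathbf g\|\big)-\varepsilon^2\big(d-\varepsilon A\big) \tag{8}$$

Now $\rho_1/(2m(0))\le A\le\rho_2/m_f+\|\mathbf g\|$, and $d>0$ by Lemma 1. Both parentheses in Eq. (8) are therefore positive, uniformly in $t$, once $\varepsilon$ is small. □

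We say that a descent has *interior slack* if there are an interval $[a,b]\subset(0,t_f)$, a set $E\subset[a,b]$ of positive measure, and a number $\kappa>0$ such that

$$\mathbf r(t)\in\operatorname{int}\mathbf X\ \text{ on }[a,b],\qquad \|\mathbf T(t)\|\le\Gamma(t)-\kappa\ \text{ on }E \tag{9}$$

*Lemma 3.* Suppose that a descent satisfies Eq. (9). Then every position and velocity sufficiently close to $(\mathbf r(b),\dot{\mathbf r}(b))$ can be reached at time $b$ from the same initial state, with the same $\Gamma$ and $m$, while obeying Eqs. (1) and (2) and staying in $\mathbf X$.

*Proof:* For $\mathbf p,\mathbf q\in\mathbb R^3$, let $\mathbf w(t)=\mathbf p+t\mathbf q$, and add $m\mathbf w$ to the thrust on $E$. The position and velocity at time $b$ change by

$$\Big(\int_E(b-t)\,\mathbf w\,dt,\ \int_E\mathbf w\,dt\Big)$$

If both integrals vanish, then $\int_E\|\mathbf w\|^2dt=\mathbf p^T\!\int_E\mathbf w\,dt+\mathbf q^T\!\int_Et\,\mathbf w\,dt=0$, which forces $\mathbf p=\mathbf q=\mathbf 0$. The change is thus an invertible linear function of $(\mathbf p,\mathbf q)\in\mathbb R^6$, and every small change is produced by a small $(\mathbf p,\mathbf q)$.

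For small $(\mathbf p,\mathbf q)$ we have $m\|\mathbf w\|\le\kappa$ on $E$, so Eq. (2) holds. The trajectory is unchanged on $[0,a]$. It stays in $\mathbf X$ on $[a,b]$ because $\mathbf r([a,b])$ is a compact subset of $\operatorname{int}\mathbf X$. □

*Lemma 4.* If an admissible descent has interior slack, then another admissible descent reaches the same landing point with strictly less fuel.

*Proof:* Take the descents of Lemma 2. As $\varepsilon\to0$, $m_\varepsilon(\lambda t)\to m(t)$ uniformly in $t$. Since $m(0)>m(b)>m_f$, for small $\varepsilon$ there is a time $b_\varepsilon\in(0,t_f)$ with $m_\varepsilon(\lambda b_\varepsilon)=m(b)$. Moreover,

$$\alpha\rho_1|b_\varepsilon-b|\le|m(b_\varepsilon)-m(b)|=|m(b_\varepsilon)-m_\varepsilon(\lambda b_\varepsilon)|\to0$$

By Eq. (5), it follows that $\big(\mathbf r_\varepsilon(\lambda b_\varepsilon),\dot{\mathbf r}_\varepsilon(\lambda b_\varepsilon)\big)\to\big(\mathbf r(b),\dot{\mathbf r}(b)\big)$.

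Fix a small $\varepsilon$. By Lemma 3, the lander can arrive at time $b$ with position $\mathbf r_\varepsilon(\lambda b_\varepsilon)$, velocity $\dot{\mathbf r}_\varepsilon(\lambda b_\varepsilon)$, and mass $m(b)=m_\varepsilon(\lambda b_\varepsilon)$. From there, let it fly the remainder of the rescaled descent. Both pieces lie in $\mathbf s+K$, and the lander comes to rest at $\mathbf s$ with mass $m_f+\varepsilon^3$. □

The next lemma handles slack that occurs on the boundary of the cone. It is needed only to go beyond the hypothesis of [2] (see Remark 1).

*Lemma 5.* If an admissible descent is not tight, then there is an admissible descent with interior slack that has the same landing point and uses the same fuel.

*Proof:* Choose $\kappa>0$ so that the set $\{t:\|\mathbf T\|\le\Gamma-2\kappa\}$ has positive measure. Choose $0<a<b<t_f$ so that its parts $E_1,E_2,E_3$ in $[0,a)$, $[a,b]$, $(b,t_f]$ all have positive measure. Let $f_i$ be the uniform probability density on $E_i$, and let $t_i$ be its mean, so that $t_1<t_2<t_3$. The function

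$$\psi=(t_3-t_2)f_1-(t_3-t_1)f_2+(t_2-t_1)f_3$$

satisfies $\int\psi\,dt=\int t\psi\,dt=0$. Hence we may define

$$\phi(t)=\int_0^t(t-\tau)\psi(\tau)\,d\tau=\int_t^{t_f}(\tau-t)\psi(\tau)\,d\tau$$

Then $\ddot\phi=\psi$, and $\phi$ and $\dot\phi$ vanish at $0$ and $t_f$. The first integral shows that $\phi\ge0$ on $[0,a]$ and $\phi(a)>0$. The second shows that $\phi\ge0$ on $[b,t_f]$ and $\phi(b)>0$. On $[a,b]$ the function $\phi$ is concave, and therefore positive.

Take $\eta>0$ with $\eta\,m_{\rm wet}\max|\psi|\le\kappa$, and add $\eta m\psi\,\mathbf e_1$ to the thrust, keeping $\Gamma$ fixed. This raises the trajectory by $\eta\phi\,\mathbf e_1$. The result is an admissible descent with the same landing point and fuel, and it satisfies Eq. (9) with $E=E_2$. □

*Lemma 6.* Each of Problems 2 and 3 attains its minimum whenever it is feasible.

The proof is a routine compactness argument, given in the Appendix. We can now prove the main result, which contains Theorem 1 of [2].

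*Theorem 1.* Under the assumptions of Sec. II, suppose that Problem 1 is feasible, or merely that Problem 2 is. Then Algorithm 1 returns a solution. Every solution that it can return is optimal for Problem 1 and uses the least fuel among all optimal solutions of Problem 1. This holds whatever the set of times at which the trajectory lies on $\partial\mathbf X$.

*Proof:* In either case an admissible descent exists, so step 1 has a minimizer by Lemma 6. That minimizer is feasible for Problem 3, so step 2 has a minimizer as well.

Consider any minimizer in step 2. If it were not tight, Lemmas 5 and 4 would give an admissible descent with the same landing point and less fuel, contradicting its optimality. It is therefore tight, and hence feasible for Problem 1.

Its landing error is at most $D$, and no admissible descent has error less than $D$. It is thus optimal for Problem 1, and every optimal solution of Problem 1 has error $D$. All of those solutions are feasible for Problem 3, so none of them uses less fuel. □

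*Remark 1.* Under the hypothesis of [2], Lemma 5 can be omitted. Indeed, suppose only that the times at which $\mathbf r(t)\in\partial\mathbf X$ form a set of measure zero. The other times in $(0,t_f)$ form a countable union of compact intervals. If the descent is not tight, then one of these intervals meets one of the sets $\{t:\|\mathbf T\|\le\Gamma-1/n\}$, $n\ge1$, in positive measure. This is Eq. (9).

*Remark 2.* Lemmas 4 and 5 do not move the landing point. They therefore also show that every relaxed minimum-fuel descent to a prescribed target is tight. This gives Lemma 1 of [2] without its contact hypothesis.

*Remark 3.* The direction of gravity enters only in Lemma 1. Taking $h=-\mathbf g^T(\mathbf r-\mathbf s)/\|\mathbf g\|$ there extends all of the results to any nonzero constant $\mathbf g$ with $\mathbf g^T\mathbf x\le0$ on $K$. The freedom of $t_f$, by contrast, is used essentially in Lemmas 2 and 4. Like the theorem of [2], Theorem 1 concerns the continuous-time problems, and it says nothing about the approximations used to solve them numerically. Thrust-pointing and speed constraints are not part of the model.

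## V. Conclusions

For the continuous-time lander with free time of flight, uniform vertical gravity, bounded thrust magnitude, and a glide-slope cone, the prioritized algorithm of [2] returns a least-fuel solution of the nonconvex minimum-landing-error problem whenever that problem is feasible. The proof rests on one explicit rescaling, which lands more mass at the same point, and on the fact that slack in the relaxed constraint lets the lander join the rescaled trajectory. Because the rescaling preserves the cone, the guarantee covers repeated contacts and boundary arcs, and the contacts of a solution do not have to be checked.

## Appendix: Attainment of the Minima

*Proof of Lemma 6:* Take a minimizing sequence of admissible descents, indexed by $k$. The times of flight satisfy $t_f^k\le(m_{\rm wet}-m_{\rm dry})/(\alpha\rho_1)$. Write $t=t_f^k\tau$, and regard the controls, mass, position, and velocity $\mathbf v^k$ as functions of $\tau\in[0,1]$. Equations (1) and (4) become

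$$\begin{aligned}
m^k(\tau)&=m_{\rm wet}-\alpha t_f^k\int_0^\tau\Gamma^k\\
\mathbf v^k(\tau)&=\dot{\mathbf r}_0+t_f^k\int_0^\tau\big(\mathbf g+\mathbf T^k/m^k\big)\\
\mathbf r^k(\tau)&=\mathbf r_0+t_f^k\int_0^\tau\mathbf v^k
\end{aligned}\tag{A1}$$

The controls that satisfy Eq. (2) form a closed, bounded, convex subset of $L^2([0,1];\mathbb R^4)$. After passing to a subsequence, $t_f^k\to t_f$, and $(\mathbf T^k,\Gamma^k)$ converges weakly to a pair $(\mathbf T,\Gamma)$ that satisfies Eq. (2).

By the first line of Eq. (A1), $m^k$ converges pointwise to a function $m$. Since $m^k\ge m_{\rm dry}>0$, dominated convergence gives $1/m^k\to1/m$ in $L^2$. Hence $\int_0^\tau\mathbf T^k/m^k\to\int_0^\tau\mathbf T/m$ for every $\tau$. The second and third lines then show that $\mathbf v^k$ and $\mathbf r^k$ converge pointwise and boundedly, and that the limits satisfy Eq. (A1) with data $t_f,\mathbf T,\Gamma$.

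Because $K$ is closed, the conditions of Eq. (3) pass to the limit, as does the constraint $\|\mathbf s\|\le D$ in Problem 3. The limit is therefore a feasible descent. The two costs, $\|\mathbf r^k(1)\|^2$ and $(m_{\rm wet}-m^k(1))/\alpha$, converge to its costs, so it is a minimizer. □

## References

[1] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

[2] Blackmore, L., Açıkmeşe, B., and Scharf, D. P., "Minimum-Landing-Error Powered-Descent Guidance for Mars Landing Using Convex Optimization," *Journal of Guidance, Control, and Dynamics*, Vol. 33, No. 4, 2010. doi:10.2514/1.47202

[3] Açıkmeşe, B., and Blackmore, L., "Lossless Convexification of a Class of Optimal Control Problems with Non-Convex Control Constraints," *Automatica*, Vol. 47, No. 2, 2011, pp. 341–347.

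[4] Açıkmeşe, B., Carson, J. M., and Blackmore, L., "Lossless Convexification of Nonconvex Control Bound and Pointing Constraints of the Soft Landing Optimal Control Problem," *IEEE Transactions on Control Systems Technology*, Vol. 21, No. 6, 2013, pp. 2104–2113.

[5] Harris, M. W., and Açıkmeşe, B., "Lossless Convexification of Non-Convex Optimal Control Problems for State Constrained Linear Systems," *Automatica*, Vol. 50, No. 9, 2014, pp. 2304–2311.

[6] Malyuta, D., Reynolds, T. P., Szmuk, M., Lew, T., Bonalli, R., Pavone, M., and Açıkmeşe, B., "Convex Optimization for Trajectory Generation," arXiv:2106.09125, 2021.

[7] Yang, R., Wen, W., Yang, P., Zhao, Z., and Huang, F., "Unified Sufficient Conditions for Exact Convex Relaxation of Nonconvex Optimal Control Problems," *IEEE Transactions on Aerospace and Electronic Systems*, 2025.

[8] Leparoux, C., Hérissé, B., and Jean, F., "Structure of Optimal Control for Planetary Landing with Control and State Constraints," *ESAIM: Control, Optimisation and Calculus of Variations*, Vol. 28, 2022, Paper 67. doi:10.1051/cocv/2022065

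[9] Hermes, H., and LaSalle, J. P., *Functional Analysis and Time Optimal Control*, Academic Press, New York, 1969.

[10] Filippov, A. F., "On Certain Questions in the Theory of Optimal Control," *Journal of the Society for Industrial and Applied Mathematics, Series A: Control*, Vol. 1, No. 1, 1962, pp. 76–84.
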